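# Training Dynamics of Deep Softmax Self-Attention Beyond the Lazy Regime: Global Convergence via Label Warm-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze gradient descent for nonlinear regression with a deep softmax self-attention network of fixed width, with one head per layer and no feed-forward blocks. We show that gradient descent with weight decay converges globally if the labels are moved linearly from the inputs to their true values during the first $T$ iterations. For bounded data and every smooth regression function, a network with $L$ layers trained on $n$ examples has excess risk $O(T^{-1/4}+L^{-1/6}+n^{-1+\epsilon})$, for any fixed $\epsilon>0$. The initial loss need not be small, no preconditioner is used, and nothing is assumed about the training trajectory. The dynamics are provably not lazy: the Jacobian of the network changes by a constant amount. The examples may be dependent, and a version of the bound covers forecasting in chaotic systems. The proof rests on a quantity that is approximately conserved across the layers whenever the gradient is small.

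## 1. Introduction

Transformers [30] are deep, their attention layers are nonlinear, and training changes their internal representations substantially. No convergence theory accounts for all three facts at once. Goel, Soltanolkotabi and Bartlett [18] recently gave a finite-sample global convergence theorem for a softmax self-attention network whose layers are trained together. In their setting the covariates are Gaussian and the target is linear, with a positive definite residual. The network is then close to a linear map, and a preconditioner reduces training to matrix factorization. Their experiment, however, concerns a nonlinear dynamical system, where trained attention networks do far better than ridge regression. They also ask whether their bound extends to data from a mixing system.

Existing results for nonlinear targets rely on one of three devices. The first is to keep the network close to its linearization at initialization, which is called lazy training [13]. The second is to assume that the initial loss is small. The third is to assume that training converges to a limit with suitable properties. Each avoids the same difficulty. Once the hidden tokens move a constant distance, the layers may distort both the information passed forward and the gradient passed backward. In this work we prove global convergence without any of these devices.

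### 1.1 Main Contributions

We study a residual self-attention network whose context is the training set, as in [18], with RMS normalization [33] before each layer. At iteration $t$ we take a gradient step toward the labels $(1-s)x_i+sy_i$, where $s=\min\{1,t/T\}$. We call this *label warm-up*.

Our main result (Theorem 2) is that this procedure reaches excess risk $O(\lambda)$ with $O(\lambda^{-4})$ iterations, any depth $L\ge C\lambda^{-6}$, and $O(\lambda^{-1-\epsilon})$ examples. The guarantee holds at all later iterations, and its constants do not depend on the depth. The exponents do not depend on the dimension. The sample exponent is optimal up to $\epsilon$, since estimating a noisy constant already requires order $1/\lambda$ examples. The theorem covers every smooth regression function when the token dimension is the input dimension plus the output dimension.

The theorem allows dependent data. Under a weak condition, satisfied by the stationary Lorenz–63 system, $O(\lambda^{-2})$ examples suffice. This answers the question about mixing data in [18] for our architecture and algorithm.

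These rates use score matrices initialized at random scales. With ordinary Gaussian initialization, we prove convergence to the Bayes risk for every Lipschitz regression function, without a rate (Theorem 3). We also prove that training leaves the lazy regime (Theorem 4).

## 2. Related Work

**Softmax self-attention training dynamics.** Wu et al. [32] and Arda et al. [3] analyze shallow Transformers near initialization. Castin et al. [10] show that attention with an infinite Gaussian context is affine. Boursier and Boyer [8] use this fact to analyze the training of one layer, and Goel et al. [18] use it at every depth. These last two analyses concern linear regression. The optimization error in [18] decays geometrically, whereas ours decays polynomially.

**Mean-field Transformers.** Gao et al. [16] study deep and wide Transformers with weight decay. They prove near-optimality under assumptions on the limit of the training flow. Petit et al. [29] show that a wide attention layer reaches a global minimizer if its flow converges. For deep models, Barboni et al. [4] and Herty and Liu [19] prove local linear convergence when a tangent kernel is nondegenerate. We know of no earlier unconditional polynomial-time guarantee for deep softmax attention on general smooth targets outside the lazy regime.

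**Deep residual networks.** Bartlett et al. [6] show that compositions of near-identity maps have no spurious critical points in function space. Lu et al. [23] and Ding et al. [15] study mean-field limits of training. Barboni et al. [5] and Marion et al. [24] obtain rates under smallness conditions on the initial loss or the targets. The idea that independently initialized layers play the role of width is developed by Chizat [12].

**Continuation and conservation laws.** Homotopy methods are classical [1]. Gargiani et al. [17] analyze them for stochastic gradient descent under an assumed local Polyak–Łojasiewicz inequality. Straight paths from inputs to outputs appear in displacement interpolation [25] and rectified flow [22], and padding the state with zeros is used in [26]. Conservation of the Hamiltonian along optimal paths is standard in control theory and diffeomorphic matching [27]. It has been used to describe regularized residual networks at optimality [20, 28]. We prove a stable form of this law for finitely many random attention layers, and use it to control the whole training trajectory.

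## 3. Model

We write $|\cdot|$ for Euclidean and Frobenius norms. The variance of a vector is the trace of its covariance.

### 3.1 Data model

Each pair $(x_i,y_i)\in\mathbb R^d\times\mathbb R^d$, $i\le n$, has the law of $(x,y)$, where $|x|,|y|\le R$ and $\operatorname{Var}x>0$. Let $f_\star(x)=\mathbb E[y\mid x]$. We assume that for some $\Lambda\ge1$ one of the following holds:

$$\operatorname{Var}\Big(\frac1n\sum_ih(x_i,y_i)\Big)\le\frac\Lambda n\,\mathbb Eh(x,y)^2\quad\text{for all }h\in L^2,\tag{M1}$$

$$\operatorname{Var}\Big(\frac1n\sum_ih(x_i,y_i)\Big)\le\frac\Lambda n\,\|h\|_{C^1}^2\quad\text{for all }h\in C^1.\tag{M2}$$

The $C^1$ norm is taken over $|x|,|y|\le R$. Condition (M1) covers independent data and sequences with summable $\rho$-mixing coefficients. Condition (M2) also covers deterministic systems with summable decay of correlations. For example, the classical Lorenz flow has exponentially decaying correlations for Hölder observables under its physical measure [2].

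For a smooth ($C^\infty$) map $f:\mathbb R^d\to\mathbb R^d$, put $w(x)=f(x)-x$ and $f_s(x)=x+sw(x)$. We call $f$ *non-crossing* with constant $K$ if

$$|w(x)-w(x')|\le K|f_s(x)-f_s(x')|\qquad\text{for all }x,x'\in\mathbb R^d,\ s\in[0,1].\tag{1}$$

Smooth maps that are Lipschitz and strongly monotone are non-crossing. So are linear maps with no eigenvalue in $(-\infty,0]$, which include the targets of [18].

**Every smooth regression problem has this form.** Suppose we wish to predict $b\in\mathbb R^{d_1}$ from $a\in\mathbb R^{d_0}$, and $f_0(a)=\mathbb E[b\mid a]$ is smooth. Cutting $f_0$ off outside the support of $a$ makes it Lipschitz. Take the *padded* data $x=(a,0)$ and $y=(a,b)$. Then $f_\star$ agrees with the map $(a,b)\mapsto(a,b+f_0(a))$, which satisfies (1) with $K=\operatorname{Lip}(f_0)$. The last $d_1$ output coordinates predict $b$, and their excess risk is at most that of the whole output.

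### 3.2 Residual self-attention

Let $\bar d=d+1$. We normalize a token after appending a constant coordinate:

$$N(\xi)=\frac{(\xi,1)}{\sqrt{1+|\xi|^2}}\in S^d\subset\mathbb R^{\bar d}.$$

Layer $\ell$ has a value matrix $U_\ell\in\mathbb R^{d\times\bar d}$ and a score matrix $V_\ell\in\mathbb R^{\bar d\times\bar d}$. Starting from $\xi^{(0)}(x)=x$, it computes

$$\xi^{(\ell)}(x)=\xi^{(\ell-1)}(x)+\frac1LU_\ell\,\frac{\sum_j\exp(u^\top V_\ell u_j)\,u_j}{\sum_j\exp(u^\top V_\ell u_j)},\tag{2}$$

where $u=N(\xi^{(\ell-1)}(x))$ and $u_j=N(\xi^{(\ell-1)}(x_j))$. On the training inputs this is ordinary self-attention. A test query attends to the training tokens. The prediction is $\xi^{(L)}(x)$, and the excess risk on an independent query is

$$\mathcal L(\theta)-\mathcal L^\star=\tfrac12\mathbb E_x|\xi^{(L)}(x)-f_\star(x)|^2 .$$

This is the risk of the finite-context predictor itself.

We parameterize the scores as $V_\ell=V_\ell^0+\rho_\ell\tanh(W_\ell)$, with fixed multipliers $\rho_\ell\in[0,1]$. The entrywise $\tanh$ bounds the score update. The trainable parameters are $\theta=(U_\ell,W_\ell)_{\ell\le L}$, and they start at zero.

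The matrices $V_\ell^0$ are independent copies of $rZ$, where $Z$ has independent standard Gaussian entries and $r$ is an independent scale. We call their law $\pi_\alpha$ if $\mathbb P(r>t)=t^{-\alpha}$ for $t\ge1$, and $\pi_\infty$ if $r=1$. The symbol $\mathbb E_V$ denotes expectation under this law.

## 4. Label Warm-up

### 4.1 The algorithm

For arrays of $n$ vectors, write

$$\langle p,\xi\rangle_n=\tfrac1n\textstyle\sum_ip_i\cdot\xi_i,\quad\|\xi\|_n^2=\langle\xi,\xi\rangle_n,\quad\|\xi\|_\infty=\max_i|\xi_i|,\quad\|p\|_1=\tfrac1n\sum_i|p_i|.$$

We identify a function with the array of its values at the $x_i$. Put $\|\theta\|^2=\frac1L\sum_\ell(|U_\ell|^2+|W_\ell|^2)$. Gradients are taken in this norm, so they are $L$ times the Euclidean gradients. The objective and the iteration are

$$\mathcal Q_s(\theta)=\tfrac12\|\xi^{(L)}-(1-s)x-sy\|_n^2+\tfrac\lambda2\|\theta\|^2,$$

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-\eta\nabla\mathcal Q_{s_t}(\theta_t),\qquad s_t=\min\{1,t/T\}.\tag{3}$$

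All layers are updated simultaneously by full backpropagation. Only the last layer's output enters the loss.

### 4.2 A conserved quantity

Let $\mu(\xi;V)$ be the array of softmax means in (2) for a token array $\xi$, and let $X_{U,V}(\xi)=U\mu(\xi;V)$. The forward and backward passes are

$$\xi^{(\ell)}=\xi^{(\ell-1)}+\tfrac1LX_{U_\ell,V_\ell}(\xi^{(\ell-1)}),\qquad p^{(\ell-1)}=p^{(\ell)}+\tfrac1LDX_{U_\ell,V_\ell}(\xi^{(\ell-1)})^*p^{(\ell)},\tag{4}$$

with $p^{(L)}=\xi^{(L)}-(1-s)x-sy$. For a pair $\zeta=(\xi,p)$, define

$$G(\zeta;V)=\frac1n\sum_ip_i\,\mu_i(\xi;V)^\top,\qquad\mathcal H(\zeta)=\mathbb E_V|G(\zeta;V)|^2 .$$

The $U_\ell$ component of $\nabla\mathcal Q_s$ is

$$g_\ell=G(\xi^{(\ell-1)},p^{(\ell)};V_\ell)+\lambda U_\ell.\tag{5}$$

Thus $\mathcal H$ is the mean squared loss gradient that a freshly initialized layer would receive. By (4), a layer moves $\zeta$ in the direction $\mathsf X_{U,V}(\zeta)=(X_{U,V}(\xi),-DX_{U,V}(\xi)^*p)$, which is linear in $U$. Define the matrix $J(\zeta;V)$ by

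$$D\mathcal H(\zeta)[\mathsf X_{U,V}(\zeta)]=\langle J(\zeta;V),U\rangle .$$

**Lemma 1.** *For every $\zeta$, we have $\mathbb E_V\langle J(\zeta;V),G(\zeta;V)\rangle=0$.*

*Proof.* Write $X=X_{U,V}$ and $X'=X_{U',V'}$. The derivative of $\langle G(\zeta;V'),U'\rangle=\langle p,X'(\xi)\rangle_n$ along $\mathsf X_{U,V}$ is

$$\mathsf b(U',V';U,V)=\langle p,\,DX'[X]-DX[X']\rangle_n .$$

Hence

$$\langle J(\zeta;V),U\rangle=2\,\mathbb E_{V'}\,\mathsf b\big(G(\zeta;V'),V';U,V\big).\tag{6}$$

Set $U=G(\zeta;V)$ and average over $V$. The integrand is antisymmetric in the independent copies $V,V'$, so its mean is zero. ∎

At a stationary point, (5) gives $U_\ell=-G/\lambda$. Lemma 1 then suggests that $\mathcal H$ is nearly constant across the layers of a deep network. Lemma A.5 makes this precise at points that are only approximately stationary.

## 5. Convergence Guarantees

Fix an integer $k>d/2+1$ and put $\alpha=4k+2\bar d^2$. Let $\gamma=1+d/(2k)$ under (M1), and $\gamma=2$ under (M2). Let $\bar\rho=\max_{\ell>L/2}\rho_\ell$. The multipliers in the first half of the network are arbitrary, and may all equal one.

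**Theorem 2 (Finite-sample global convergence).** *Suppose $f_\star$ agrees almost surely with a smooth non-crossing map $f$. Assume (M1) or (M2), and initialize with $\pi_\alpha$. There are constants $c,C>0$, depending only on $d,k,R,f$ and $\operatorname{Var}x$, with the following property. Let $\delta\in(0,1)$ and $0<\lambda\le c$, and suppose*

$$\eta\le c\lambda,\quad\bar\rho\le c\lambda^3,\quad\eta T\ge\frac C{\lambda^3},\quad L\ge\frac C{\delta\lambda^6},\quad n\ge\frac{C\Lambda}{\delta\lambda^\gamma}.\tag{7}$$

*Then, with probability at least $1-\delta$, the iterates (3) satisfy*

$$\mathcal L(\theta_t)-\mathcal L^\star\le C\lambda\qquad\text{for all }t\ge T.$$

For large $T,L,n$, take $\eta=c\lambda$ and the smallest $\lambda$ allowed by (7). This gives

$$\mathcal L(\theta_t)-\mathcal L^\star=O\Big(T^{-1/4}+(\delta L)^{-1/6}+\big(\Lambda/(\delta n)\big)^{1/\gamma}\Big).$$

Under (M1), the last exponent tends to one as $k$ grows. By padding, the theorem applies to every smooth regression function.

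**Theorem 3 (Gaussian initialization).** *Assume (M1) and initialize with $\pi_\infty$. Suppose $f_\star$ is a uniform limit, on the support of $x$, of smooth non-crossing maps with a common constant $K$. For every $\epsilon>0$ there are $\lambda,\eta,T,c,C>0$ with the following property. If $\bar\rho\le c$, $L\ge C/\delta$ and $n\ge C\Lambda/\delta$, then with probability at least $1-\delta$ we have $\mathcal L(\theta_t)-\mathcal L^\star\le\epsilon$ for all $t\ge T$.*

By mollification, this covers the padded form of every Lipschitz regression function.

**Theorem 4 (Training is not lazy).** *In Theorem 2, suppose $\mathbb P(f_\star(x)\ne x)>0$. The constants can be chosen so that, on the same event and for all $t\ge T$, the Jacobians $\mathsf J_i(\theta)=D_\theta\,\xi^{(L)}(x_i)$ satisfy*

$$\max_i\|\mathsf J_i(\theta_0)\|_{\rm op}\le1,\qquad\frac1n\sum_i\|\mathsf J_i(\theta_t)-\mathsf J_i(\theta_0)\|_{\rm op}^2\ge c.$$

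*Proof overview.* Consider noiseless labels. The objective starts at zero and can increase only because the labels move. Its rate of increase in $s$ is $-\langle p^{(L)},w\rangle_n$. By (1), $w$ is a Lipschitz function of the current label $f_s(x)$. Evaluating that function at the current output instead costs $O(K\mathcal Q_s)$.

What remains is the correlation of the residual with a smooth function of the output tokens. Random attention heads detect such correlations, uniformly over contexts, so this term is at most $A\sqrt{\mathcal H}$ at the last layer. The conservation law replaces $\mathcal H$ at the last layer by its average over many layers, which is $O(\lambda^2\|\theta\|^2)$ near stationarity.

Together these estimates give

$$\partial_s\mathcal Q_s\le O(K+1)\,\mathcal Q_s+O(A^2\lambda)+C\|\nabla\mathcal Q_s\|/\lambda .$$

The distortion caused by the hidden layers appears only in the constant of the last term. A slow warm-up lets the decrease from the gradient step absorb that term. Hence $\mathcal Q_s=O(\lambda)$ throughout training. This bounds $\|\theta\|$ by a constant, which in turn bounds the distortion and closes the induction. ∎

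## 6. Conclusion

Gradient descent can train a deep and narrow softmax attention network to near-Bayes risk on any smooth regression problem with bounded data. Weight decay equalizes the gradient signal across layers. Label warm-up keeps the output tokens informative about the direction in which they must move next.

Several questions remain. Our constants can be doubly exponential in $K$, and we do not track their dependence on $d$. We claim no statistical advantage over kernel methods. The score matrices in the second half of the network move little, although their attention weights change with the tokens. It would be useful to remove this restriction, to treat unbounded covariates, and to decide whether warm-up is necessary. Finally, a preconditioner in the spirit of [18] might give a geometric rate.

---

Appendix A proves the theorems. Appendix B proves the three supporting lemmas on attention features, initialization and the sample.

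## Appendix A. Proof of the convergence theorems

### A.1 Constants and detailed guarantee

Let $f$ be smooth and non-crossing with constant $K$, with $|f-f_\star|\le\varepsilon\le1$ almost surely. Under (M2) we require $f=f_\star$ almost surely.

By (1), $|x-x'|\le(1+K)|f_s(x)-f_s(x')|$. Also $|f_s(x)|\le R+1$ almost surely, and $N$ is bi-Lipschitz on bounded sets. So there is $\sigma>0$, depending only on $K,R$ and $\operatorname{Var}x$, with

$$\operatorname{Var}N(f_s(x))\ge4\sigma^2\qquad(0\le s\le1).\tag{A.1}$$

Call an array $\xi$ *spread* if the empirical law of the $N(\xi_i)$ has variance at least $\sigma^2$.

**Lemma A.1 (Test fields).** *For either initialization there are $A\ge1$ and maps $v_s:\mathbb R^d\to\mathbb R^d$, bounded in $C^k$ uniformly in $s\in[0,1]$, such that:*

*(a) $|v_s(\xi)-w(x)|\le(K+1)|\xi-f_s(x)|+\varepsilon$ for all $\xi\in\mathbb R^d$ and $|x|\le R$;*

*(b) $|\langle p,v_s(\xi)\rangle_n|\le A\,\mathcal H(\xi,p)^{1/2}$ for all $n$, all arrays $p$ and all spread arrays $\xi$.*

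*For $\pi_\alpha$, neither $v_s$ nor $A$ depends on $\varepsilon$.*

Set

$$\lambda=\varepsilon^2/A^2,\qquad C_K=6e^{8K+21},\qquad B=A\sqrt{2C_K},\qquad\varepsilon_0=\sigma/(12\sqrt{C_K}).$$

The radius $B$ is fixed now, before any constant that depends on it. Below, $c$ and $C$ may depend on $d,k,R,f,\sigma,A,B$ and the $C^k$ bound on $v_s$. They do not depend on $n,L,T,\delta$, and have no further dependence on $\varepsilon$ or $\lambda$.

**Theorem A.2 (Detailed statement).** *Suppose $\varepsilon\le\varepsilon_0$ and (7) holds. With probability at least $1-\delta$, we have $\|\theta_t\|\le B$ for all $t$, and $\mathcal L(\theta_t)-\mathcal L^\star\le10C_K\varepsilon^2$ for all $t\ge T$.*

Theorem 2 follows by taking $\varepsilon=A\sqrt\lambda$. For Theorem 3, first choose $\varepsilon\le\varepsilon_0$ with $10C_K\varepsilon^2\le\epsilon$, then an approximant $f$, and then $A$ and $\lambda$.

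### A.2 The initialization and sample events

Put $\omega(V)=1+|V|$ and $\omega_\ell=\omega(V_\ell^0)$. For a scalar function of $V$, let

$$\|\psi\|_*=\max_{|a|\le\bar d^2}\ \sup_V\ \omega(V)^{-2}|\partial^a\psi(V)|.$$

For a function of $x$, let $\|\varphi\|_P^2=\mathbb E|\varphi(x)|^2$. We work on the two events below, which Lemmas B.1 and B.2 show to have probability at least $1-\delta/2$ each.

On the initialization event, $\frac1L\sum_\ell\omega_\ell^{2k}\le C$. Moreover, every interval $I$ of layers and every sequence $(\psi_\ell)_{\ell\in I}$ satisfy

$$\Big|\frac1L\sum_{\ell\in I}\big(\psi_\ell(V_\ell^0)-\mathbb E_V\psi_\ell(V)\big)\Big|\le\frac C{\sqrt{\delta L}}\Big(\max_\ell\|\psi_\ell\|_*+\sum_\ell\|\psi_{\ell+1}-\psi_\ell\|_*\Big).\tag{A.2}$$

The sequence may depend on the data and on the initialization.

Put $z_i=y_i-f(x_i)$, and let $M$ be a constant to be fixed in Section A.5. On the sample event, every $\varphi$ with $C^k$ norm at most $M$ on the ball of radius $R+1$ satisfies

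$$\|\varphi\|_P^2\le2\|\varphi\|_n^2+\varepsilon^2,\qquad|\langle z,\varphi\rangle_n|\le2\varepsilon\|\varphi\|_n+\varepsilon^2.\tag{A.3}$$

The rest of the proof is deterministic.

### A.3 Bounds on the forward and backward passes

The derivatives of a softmax mean with respect to its logits are joint cumulants under the softmax weights. They are therefore bounded by constants times products of sup norms, independently of $n$. All derivatives of $N$ are bounded. The chain rule gives

$$\|\partial_V^aD_\xi^j\mu(\xi;V)\|\le C_{a,j}\,\omega(V)^j,\tag{A.4}$$

with operator norms taken in $\|\cdot\|_\infty$. The same bound holds for derivatives in a test query at fixed keys. Since $|V_\ell-V_\ell^0|\le\bar d$, we have $\omega(V_\ell)\le C\omega_\ell$.

Write $\zeta_\ell=(\xi^{(\ell)},p^{(\ell)})$, and norm pairs by $\|\zeta\|=\|\xi\|_\infty+\|p\|_1$.

**Lemma A.3.** *Suppose $\|\theta\|\le B+1$ and $s\in[0,1]$. Then:*

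*(i) the map $x\mapsto\xi^{(L)}(x)-x$ has $C^k$ norm at most $C$;*

*(ii) $\|p^{(\ell)}\|_1\le C_1$ for a constant $C_1$, $\ \|\zeta_\ell-\zeta_{\ell-1}\|\le C|U_\ell|\omega_\ell/L$, and $\sum_\ell\|\zeta_\ell-\zeta_{\ell-1}\|\le C$;*

*(iii) $\|\nabla\mathcal Q_s(\theta)\|\le C$;*

*(iv) if also $\max_\ell|U_\ell|\le C_1/\lambda$, the Hessian of $\mathcal Q$ in $(\theta,s)$ has norm at most $C/\lambda$.*

*Proof.* Let $a_\ell=|U_\ell|\omega_\ell^k/L$. Cauchy–Schwarz gives $\sum_\ell a_\ell\le C$.

As a function of the query, the increment of layer $\ell$ has $C^k$ norm at most $Ca_\ell$. Suppose the derivatives of $\xi^{(\ell)}(x)$ of orders $1,\dots,j-1$ are bounded. The chain rule then gives $m_\ell\le(1+Ca_\ell)m_{\ell-1}+Ca_\ell$ for the norm $m_\ell$ of the $j$th derivative. Induction on $j\le k$ proves (i).

The data are bounded, so $\|p^{(L)}\|_1\le C$. By duality, (4) gives $\|p^{(\ell-1)}-p^{(\ell)}\|_1\le C|U_\ell|\omega_\ell\|p^{(\ell)}\|_1/L$. This proves (ii).

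Now differentiate along a unit direction $\dot\theta$, and put $b_\ell=|\dot U_\ell|+|\dot W_\ell|$. In sup norms, (A.4) gives

$$\|\dot\xi^{(\ell)}\|\le(1+Ca_\ell)\|\dot\xi^{(\ell-1)}\|+\tfrac CL(1+|U_\ell|)b_\ell,$$

$$\|\ddot\xi^{(\ell)}\|\le(1+Ca_\ell)\|\ddot\xi^{(\ell-1)}\|+Ca_\ell\|\dot\xi^{(\ell-1)}\|^2+\tfrac CL(1+|U_\ell|)\big(b_\ell\omega_\ell\|\dot\xi^{(\ell-1)}\|+b_\ell^2\big).$$

Since $\frac1L\sum_\ell b_\ell^2\le2$, we get $\|\dot\xi^{(\ell)}\|\le C$. Under the hypothesis of (iv), we also get $\|\ddot\xi^{(\ell)}\|\le C/\lambda$. These imply (iii) and (iv). ∎

**Lemma A.4.** *If $\|\theta_j\|\le B+1$ for all $j<t$, then $\theta_t$ satisfies $|U_\ell|\le C_1/\lambda$ and $|V_\ell-V_\ell^0|\le C\rho_\ell^2/\lambda^2$ for all $\ell$.*

*Proof.* Each step multiplies $U_\ell$ by $1-\eta\lambda$ and adds a matrix of norm at most $\eta C_1$. This gives the first bound. Each step multiplies $W_\ell$ by $1-\eta\lambda$ and adds a matrix of norm at most $C\eta\rho_\ell|U_\ell|$. Hence $|W_\ell|\le C\rho_\ell/\lambda^2$, which gives the second. ∎

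### A.4 Approximate conservation across layers

**Lemma A.5.** *Suppose $\|\theta\|\le B$, the conclusions of Lemma A.4 hold at $\theta$, and (7) holds. Then $g=\nabla\mathcal Q_s(\theta)$ satisfies*

$$\mathcal H(\zeta_L)^{1/2}\le\sqrt2\,\lambda\|\theta\|+\lambda+C\|g\|/\lambda .$$

It is essential that the first two terms have absolute coefficients.

*Proof.* Let $I=\{\ell:L/2<\ell\le L\}$, and put

$$H_*=\max_{\ell\in I}\mathcal H(\zeta_\ell)^{1/2},\qquad\iota=\frac1{\sqrt{\delta L}}+\frac1{\lambda L}+\frac{\bar\rho^2}{\lambda^2}.$$

By (7), $\iota$ is as small a constant multiple of $\lambda^3$ as we wish.

**Regularity.** On the convex set $\{\|p\|_1\le C_1\}$, the bounds (A.4) and the formula (6) give three facts.

1. The first two derivatives of $\mathcal H$ are bounded, because $\mathbb E_V\omega^2<\infty$.
2. Since $|\mathsf b|\le C|U||U'|(\omega(V)+\omega(V'))$, Cauchy–Schwarz in $V'$ gives $|J(\zeta;V)|\le C\omega(V)\mathcal H(\zeta)^{1/2}$.
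3. The maps sending $\zeta$ to $|G(\zeta;\cdot)|^2$ and to $\langle J(\zeta;\cdot),G(\zeta;\cdot)\rangle$ are bounded and Lipschitz for $\|\cdot\|_*$. Indeed, each term contains at most one $\xi$-derivative of $\mu$, and differentiating in $\zeta$ adds at most one more.

**One layer.** Let $\ell\in I$, and write $G_\ell=G(\zeta_\ell;V_\ell^0)$ and $J_\ell=J(\zeta_\ell;V_\ell^0)$. We have $\|\xi^{(\ell)}-\xi^{(\ell-1)}\|_\infty+|V_\ell-V_\ell^0|\le C\iota$. So (5) and (4) give

$$\lambda U_\ell=g_\ell-G_\ell+O(\omega_\ell\iota),\tag{A.5}$$

$$\zeta_\ell-\zeta_{\ell-1}=\tfrac1L\mathsf X_{U_\ell,V_\ell^0}(\zeta_\ell)+O\big(\omega_\ell^2\iota/(\lambda L)\big).$$

Expand $\mathcal H$ about $\zeta_\ell$. The quadratic remainder is $O(\omega_\ell^2|U_\ell|^2/L^2)=O(\omega_\ell^2\iota/(\lambda L))$. Substituting (A.5) into the linear term $\frac1L\langle J_\ell,U_\ell\rangle$ yields

$$\mathcal H(\zeta_\ell)-\mathcal H(\zeta_{\ell-1})=\frac1{\lambda L}\Big(\langle J_\ell,g_\ell\rangle-\langle J_\ell,G_\ell\rangle+O(\omega_\ell^2\iota)\Big).$$

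**Summing over layers.** Sum this identity over a subinterval of $I$. By fact 2 and Cauchy–Schwarz, the first terms contribute at most $CH_*\|g\|/\lambda$.

For the second terms, apply (A.2) to $\psi_\ell=\langle J(\zeta_\ell;\cdot),G(\zeta_\ell;\cdot)\rangle$. These functions have mean zero by Lemma 1. They have bounded norm and total variation by fact 3 and Lemma A.3(ii). Their contribution is therefore $O(\iota/\lambda)$. We conclude that

$$|\mathcal H(\zeta_\ell)-\mathcal H(\zeta_{\ell'})|\le C(H_*\|g\|+\iota)/\lambda\qquad(\ell,\ell'\in I).\tag{A.6}$$

**The average value.** Apply (A.2) to $\psi_\ell=|G(\zeta_\ell;\cdot)|^2$. Using $|I|\ge L/2$ and (A.5),

$$\frac1{|I|}\sum_{\ell\in I}\mathcal H(\zeta_\ell)\le\frac2L\sum_{\ell\in I}|G_\ell|^2+C\iota\le2\big(\lambda\|\theta\|+\|g\|+C\iota\big)^2+C\iota .$$

Together with (A.6), this gives $H_*^2\le a^2+bH_*$, where

$$a=\sqrt2\,(\lambda\|\theta\|+\|g\|)+C\sqrt{\iota/\lambda},\qquad b=C\|g\|/\lambda .$$

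Hence $H_*\le a+b$. Finally, $C\sqrt{\iota/\lambda}\le\lambda$ by (7). ∎

### A.5 Proof of the all-time bound

*Proof of Theorem A.2.* Put $e=\xi^{(L)}-f_s$ and $\Delta=w-v_s\circ\xi^{(L)}$, so that $p^{(L)}=e-sz$. By Lemma A.3(i), we can fix $M$ so that (A.3) applies, whenever $\|\theta\|\le B+1$, to $e$, to $\Delta$, to $\xi^{(L)}-\mathrm{id}$, and to $N\circ\xi^{(L)}-u$ for every constant $|u|\le1$.

**The potential.** Define

$$\mathcal E(\theta,s)=\mathcal Q_s(\theta)-\tfrac{s^2}2\|z\|_n^2+6\varepsilon^2=\tfrac12\|e\|_n^2-s\langle z,e\rangle_n+\tfrac\lambda2\|\theta\|^2+6\varepsilon^2 .$$

By (A.3), $|\langle z,e\rangle_n|\le\frac14\|e\|_n^2+5\varepsilon^2$. So for $\|\theta\|\le B+1$,

$$\mathcal E\ge\tfrac14\|e\|_n^2+\tfrac\lambda2\|\theta\|^2+\varepsilon^2,\qquad\|e\|_P^2\le9\mathcal E.\tag{A.7}$$

Write $\mathcal E_t=\mathcal E(\theta_t,s_t)$. We prove by induction that

$$\|\theta_t\|\le B,\qquad\mathcal E_t\le6e^{(8K+21)s_t}\varepsilon^2.\tag{A.8}$$

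At $t=0$ we have $\theta=0$ and $e=0$, so (A.8) holds. Suppose it holds up to time $t$, and write $g=\nabla\mathcal Q_{s_t}(\theta_t)$.

**The output is spread.** We have $\|e\|_P\le3\sqrt{C_K}\,\varepsilon\le\sigma/4$. Since $N$ is $1$-Lipschitz, (A.1) gives $\|N\circ\xi^{(L)}-u\|_P\ge7\sigma/4$ for every constant $u$. Take $u$ to be the empirical mean of the normalized output tokens. Then (A.3) shows that their empirical variance is at least $\frac12(\frac{49}{16}\sigma^2-\varepsilon^2)\ge\sigma^2$.

**The cost of moving the labels.** Direct differentiation gives

$$\partial_s\mathcal E=-\langle z,e\rangle_n-\langle p^{(L)},\Delta\rangle_n-\langle p^{(L)},v_s(\xi^{(L)})\rangle_n .$$

By (A.7), $\|e\|_n\le2\sqrt{\mathcal E}$ and $\varepsilon\le\sqrt{\mathcal E}$. Lemma A.1(a) then gives $\|\Delta\|_n\le(2K+3)\sqrt{\mathcal E}$. By (A.3),

$$|\langle z,e\rangle_n|\le5\mathcal E,\qquad|\langle p^{(L)},\Delta\rangle_n|\le(\|e\|_n+2\varepsilon)\|\Delta\|_n+\varepsilon^2\le(8K+13)\mathcal E .$$

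By Lemmas A.1(b) and A.5, the third term has absolute value at most $\sqrt2A\lambda\|\theta\|+A\lambda+C\|g\|/\lambda$. Since $A^2\lambda=\varepsilon^2$, we have

$$\sqrt2A\lambda\|\theta\|\le\varepsilon^2+\tfrac\lambda2\|\theta\|^2\le\mathcal E,\qquad A\lambda\le\mathcal E .$$

Therefore

$$\partial_s\mathcal E(\theta_t,s_t)\le(8K+20)\mathcal E_t+C\|g\|/\lambda.\tag{A.9}$$

**One step.** Lemma A.3(iii) and (7) give $\|\theta_{t+1}\|\le B+1$. By Lemma A.4 and convexity, the Hessian bound of Lemma A.3(iv) holds on the segment from $(\theta_t,s_t)$ to $(\theta_{t+1},s_{t+1})$. For $t<T$, Taylor's inequality and (A.9) give

$$\mathcal E_{t+1}\le\Big(1+\frac{8K+20}T\Big)\mathcal E_t-\eta\|g\|^2+\frac{C\|g\|}{\lambda T}+\frac C\lambda\Big(\eta^2\|g\|^2+\frac1{T^2}\Big).$$

Since $\eta\le c\lambda$, the total coefficient of $\|g\|^2$ is at most $-\eta/2$. Maximizing over $\|g\|$ bounds the last three terms by $C/(\eta\lambda^2T^2)$. By (7), this is at most $\lambda/T\le\mathcal E_t/T$. Thus

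$$\mathcal E_{t+1}\le\big(1+(8K+21)/T\big)\mathcal E_t .$$

For $t\ge T$ the labels are fixed, and the same expansion gives $\mathcal E_{t+1}\le\mathcal E_t$.

This proves the second half of (A.8) at time $t+1$. By (A.7), $\|\theta_{t+1}\|^2\le2C_K\varepsilon^2/\lambda=B^2$, which completes the induction.

**The risk.** For $t\ge T$ we have $e=\xi^{(L)}-f$. Hence

$$\mathcal L(\theta_t)-\mathcal L^\star\le\|e\|_P^2+\varepsilon^2\le10\,\mathcal E_t\le10\,C_K\varepsilon^2 .\qquad∎$$

### A.6 Change of the Jacobian

*Proof of Theorem 4.* At initialization, $\mathsf J_i[\dot\theta]=\frac1L\sum_\ell\dot U_\ell\,\mu_i(\xi^{(0)};V_\ell^0)$. This map has norm at most one.

Let $t\ge T$. Since $\|w\|_P>0$, (A.3) and (A.7) give $\|\xi^{(L)}-x\|_n\ge c$ for small $\lambda$. Let $I$ consist of the last $\tau L$ layers, where $\tau$ is a small constant. For $\ell\in I$ we have $\|\xi^{(\ell-1)}-\xi^{(L)}\|_\infty\le B\sqrt\tau$, and so $\|\xi^{(\ell-1)}-x\|_n\ge c/2$.

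Fix $i$, and put $u=N(x_i)$ and $u'=N(\xi_i^{(\ell-1)})$. Given $r$, the means $\mu_i(\xi^{(0)};rZ)$ and $\mu_i(\xi^{(\ell-1)};rZ)$ are functions of $Z^\top u$ and $Z^\top u'$. These Gaussian vectors have maximal correlation $|u\cdot u'|$. The expected squared difference of the two means is therefore at least

$$\big(1-(u\cdot u')^2\big)\operatorname{Var}_Z\mu_i(\xi^{(0)};rZ).$$

The tokens are bounded, so the first factor is at least $c|\xi_i^{(\ell-1)}-x_i|^2$. The input array is spread, by the case $t=0$ above. So the second factor is at least $cr^{-\bar d}$, by (B.3) below with $P=0$.

Averaging over $r$ and $i$, the function $\psi_\ell(V)=\|\mu(\xi^{(\ell-1)};V)-\mu(\xi^{(0)};V)\|_n^2$ has mean at least $c_2>0$, where $c_2$ does not depend on $\tau$. By (A.2) and Lemma A.4,

$$\frac1L\sum_{\ell\in I}\|\mu(\xi^{(\ell-1)};V_\ell)-\mu(\xi^{(0)};V_\ell^0)\|_n^2\ge c_2\tau-C\iota .$$

Hölder's inequality gives $\frac1L\sum_{\ell\in I}|U_\ell|\omega_\ell\le C\tau^{1/4}$. So on variations of $(U_\ell)_{\ell\in I}$, the Jacobian $\mathsf J_i(\theta_t)$ is within $C\tau^{3/4}$ of the map

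$$\dot U\mapsto\frac1L\sum_{\ell\in I}\dot U_\ell\,\mu_i(\xi^{(\ell-1)};V_\ell).$$

The root mean square change of the Jacobians is thus at least $\sqrt{c_2\tau-C\iota}-C\tau^{3/4}$. Choose $\tau$ small, and then the constants in (7) so that $C\iota\le c_2\tau/2$. ∎

## Appendix B. Supporting lemmas

### B.1 Attention features detect smooth correlations

*Proof of Lemma A.1.* The Hermite expansion used here is the standard one for random features [14]. Our task is to bound the resulting spectrum uniformly over contexts.

**Diagonalization.** Let $\varrho$ be a probability measure on $S^d$ with variance at least $\sigma^2$, and put

$$\mu_\varrho(q)=\frac{\int u\,e^{q\cdot u}\,d\varrho(u)}{\int e^{q\cdot u}\,d\varrho(u)}.$$

If $\varrho$ is the empirical law of $u_i=N(\xi_i)$, then $\mu_i(\xi;V)=\mu_\varrho(V^\top u_i)$.

Let $c_j(r)$ be the squared Gaussian $L^2$ norm of the degree $j$ Hermite component of $q\mapsto\mu_\varrho(rq)$. For unit vectors $u,u'$, Mehler's formula gives

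$$\mathbb E_V\big[\mu_\varrho(V^\top u)\cdot\mu_\varrho(V^\top u')\big]=\sum_j\mathbb Ec_j(r)\,(u\cdot u')^j .$$

By the Funk–Hecke and Rodrigues formulas, the kernel $(u\cdot u')^j$ acts on spherical harmonics of degree $m$ with eigenvalue

$$\beta_{j,m}=C_d\,\frac{j!}{2^m(j-m)!}\,\frac{\Gamma((j-m+1)/2)}{\Gamma((j+m+d+1)/2)}$$

when $j-m$ is even and nonnegative. Otherwise the eigenvalue is zero. Put $\kappa_m=\sum_j\mathbb Ec_j(r)\beta_{j,m}$, and let $Y$ run over an orthonormal basis of harmonics. Then

$$\mathcal H(\xi,p)=\sum_m\kappa_m\sum_{\deg Y=m}\Big|\frac1n\sum_ip_iY(u_i)\Big|^2.\tag{B.1}$$

For odd $j$, $\beta_{j,1}$ is the spherical average of $u_1^{j+1}$. A cap of radius $j^{-1/2}$ shows that it is at least $cj^{-d/2}$. Also

$$\frac{\beta_{j,m}}{\beta_{j,m+2}}=1+\frac{2m+d+1}{j-m}.$$

Multiplying these ratios gives

$$\beta_{j,m}\ge cj^{-d/2}\qquad\text{for odd }j,m\text{ with }j\ge m^2.\tag{B.2}$$

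**Hermite mass at high degrees.** Let $o_r(q)=\frac12(\mu_\varrho(rq)-\mu_\varrho(-rq))$. This function is bounded by one and carries the odd Hermite components.

The Jacobian of $\mu_\varrho$ is the covariance of the tilted measure. For $|q|\le1$ the tilted density is at least $e^{-2}$, so this Jacobian is at least $e^{-2}\operatorname{Cov}\varrho$. Hence

$$|o_1(q)|\ge q\cdot o_1(q)\ge e^{-2}q^\top(\operatorname{Cov}\varrho)\,q\qquad(|q|\le1).$$

The Lebesgue average of $|o_r|$ over the ball of radius $1/r$ is therefore at least $c_0=e^{-2}\sigma^2/(\bar d+2)$. For $r\ge1$ the Gaussian density is bounded below on this ball. So every function $P$ with $|P|\le c_0/2$ on the ball satisfies

$$\|o_r-P\|_{L^2}^2\ge cr^{-\bar d}.\tag{B.3}$$

Let $P$ be the projection of $o_r$ onto polynomials of degree at most $m^2$. Then $P(0)=0$ and $\|\nabla P\|_{L^2}\le m$. Cramér's inequality bounds every normalized one-dimensional Hermite polynomial by $2e^{t^2/4}$. With Cauchy–Schwarz, it gives $|\nabla P|\le Cm^{\bar d+1}$ on the unit ball. Thus (B.3) applies once $r\ge r_m:=Cm^{\bar d+1}$.

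On the other hand, $\sum_{j\text{ odd}}j\,c_j(r)=\|\nabla o_r\|_{L^2}^2\le r^2$. The degrees above $Cr^{\bar d+2}$ therefore account for at most half of the bound in (B.3). For $r\ge r_m$, we obtain

$$\sum_{j\text{ odd},\ m^2<j\le Cr^{\bar d+2}}c_j(r)\ge cr^{-\bar d}.$$

**The spectrum.** Combine the last bound with (B.2), and use $\bar d+d(\bar d+2)/2\le\bar d^2$. Under $\pi_\alpha$, averaging over $r\in[r_m,2r_m]$ gives

$$\kappa_m\ge c\,m^{-(\bar d+1)(\alpha+\bar d^2)}\qquad(m\text{ odd}),\tag{B.4}$$

uniformly in $\varrho$.

Under $\pi_\infty$, the function $o_1$ is bounded, odd and nonzero, so it is not a polynomial. Hence $\kappa_m>0$ for every odd $m$. Each $c_j(1)$ is weakly continuous in $\varrho$, so $\kappa_m$ is lower semicontinuous. The admissible measures form a compact set, and so $\inf_\varrho\kappa_m>0$.

**The fields.** Each $f_s$ is a smooth bi-Lipschitz map of $\mathbb R^d$, and hence a diffeomorphism. The map $w\circ f_s^{-1}$ is jointly smooth in $(s,\xi)$, and it is $K$-Lipschitz by (1).

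Let $\chi:\mathbb R^d\to[0,1]$ be smooth and compactly supported, with $\chi=1$ on the ball of radius $R+2\sup_{|x|\le R}|w(x)|$. Set $v_s^\circ=\chi\cdot(w\circ f_s^{-1})$. For $|x|\le R$,

$$|v_s^\circ(\xi)-w(x)|\le K|\xi-f_s(x)|+(1-\chi(\xi))|w(x)|\le(K+1)|\xi-f_s(x)|.$$

Define $F_s=v_s^\circ\circ N^{-1}$ on the upper hemisphere. It vanishes near the equator, so it extends to a smooth odd function on $S^d$. Its harmonic components $F_{s,m}$ vanish for even $m$. They decay faster than any power of $m$, uniformly in $s$.

Under $\pi_\alpha$, take $v_s=v_s^\circ$. By (B.1) and Cauchy–Schwarz, part (b) holds with

$$A^2=1+\sup_{s,\varrho}\sum_{m\text{ odd}}\|F_{s,m}\|_{L^2}^2/\kappa_m,$$

which is finite by (B.4).

Under $\pi_\infty$, take $v_s=\sum_{m\le m_0}F_{s,m}\circ N$, with $m_0$ large enough that $|v_s-v_s^\circ|\le\varepsilon$. The sum defining $A$ then has finitely many terms, each bounded uniformly in $s$ and $\varrho$. ∎

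### B.2 Averaging over the initialization

**Lemma B.1.** *If $L\ge1/\delta$, the initialization event has probability at least $1-\delta/2$, with constants depending only on $d$ and $k$.*

*Proof.* The moment bound follows from Chebyshev's inequality, since $\mathbb E_V\omega^{4k}<\infty$.

Let $\mathbb S$ be the Sobolev space $H^{\bar d^2}(\mathbb R^{\bar d^2})$, in which point evaluation is uniformly bounded. Put $b(V)=(1+|V|^2)^{1+\bar d^2/2}$. Then $\|\psi/b\|_{\mathbb S}\le C\|\psi\|_*$. Moreover $\psi(V)=\langle\psi/b,\Phi(V)\rangle_{\mathbb S}$ for an element $\Phi(V)$ of norm at most $Cb(V)$.

Since $\alpha>4+2\bar d^2$, the element $\Phi(V)$ has a finite second moment. By Doob's inequality, the partial sums $S_j=\sum_{\ell\le j}(\Phi(V_\ell^0)-\mathbb E_V\Phi)$ satisfy $\max_j\|S_j\|_{\mathbb S}\le C\sqrt{L/\delta}$ with probability at least $1-\delta/4$. Summation by parts in $\sum_{\ell\in I}\langle\psi_\ell/b,\,S_\ell-S_{\ell-1}\rangle_{\mathbb S}$ gives (A.2). ∎

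### B.3 The sample event

**Lemma B.2.** *For every $M$ there is $C$ such that (A.3) holds with probability at least $1-\delta/2$ when $n\ge C\Lambda\delta^{-1}\lambda^{-\gamma}$.*

*Proof.* We use the effective dimension argument of [9], in a form that needs only second moments.

After a smooth cutoff, each $\varphi$ extends from the ball of radius $R$ to a torus, with norm at most $CM$ in $\mathbb H=H^k$. Let $e_x\in\mathbb H$ represent evaluation at $x$, so that $\|e_x\|\le C$. For $\tau\in(0,1]$, define

$$\Sigma=\mathbb E\,e_x\otimes e_x,\qquad\Psi_x=(\Sigma+\tau)^{-1/2}e_x .$$

Splitting the trace at Fourier frequency $m=\tau^{-1/(2k)}$ gives

$$\mathbb E\|\Psi_x\|^2=\operatorname{Tr}\Sigma(\Sigma+\tau)^{-1}\le Cm^d+Cm^{d-2k}/\tau\le C\tau^{-d/(2k)}.$$

Let $S_1$ be the centered sample mean of $\Psi_x\otimes\Psi_x$. Let $S_2$ be the sample mean of $(y-f_\star(x))\otimes\Psi_x$, which has expectation zero. We claim that, in Hilbert–Schmidt norm,

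$$\mathbb E\|S_1\|^2+\tau^{-1}\mathbb E\|S_2\|^2\le C\Lambda\tau^{-\gamma}/n .$$

Under (M1), sum the variance bound over an orthonormal basis and use $\|\Psi_x\|^2\le C/\tau$. Under (M2), apply it to the Fourier coordinates of $e_x\otimes e_x$ and $(y-f(x))\otimes e_x$. Their squared $C^1$ norms are summable because $k>d/2+1$. Then use $\|(\Sigma+\tau)^{-1}\|\le1/\tau$. This proves the claim in both cases.

Take $\tau=c\lambda$. By Markov's inequality, $\|S_1\|\le1/2$ and $\|S_2\|\le\sqrt\tau$ with probability at least $1-\delta/2$. Apply these bounds to $(\Sigma+\tau)^{1/2}\varphi$, coordinate by coordinate. They give

$$\|\varphi\|_P^2+\tau\|\varphi\|_{\mathbb H}^2\le2\|\varphi\|_n^2+2\tau\|\varphi\|_{\mathbb H}^2,$$

$$|\langle y-f_\star(x),\varphi\rangle_n|\le\sqrt{2\tau}\,\|\varphi\|_n+\sqrt2\,\tau\|\varphi\|_{\mathbb H}.$$

For small $c$, these imply (A.3), since $\lambda\le\varepsilon^2$ and $|f-f_\star|\le\varepsilon$. ∎
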